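# Optimal order error estimates for Neumann boundary control problems on meshes graded towards the boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear-quadratic Neumann boundary control problem with box constraints is considered on a polygon which may have reentrant corners. The state is approximated by Lagrange elements of degree $k$. The control is either approximated by piecewise constants and postprocessed, or discretized variationally. The meshes are graded towards the sides as well as the corners. For $k=1$ and suitably graded meshes with $N\sim h^{-2}$ triangles, the error of the control is $O(h^2)$, without a logarithmic factor. This holds in $L^2(\Gamma)$ if the desired state is merely square integrable, and in $L^\infty(\Gamma)$ if it belongs to $L^s(\Omega)$ for some $s>2$. For $k\ge3$ and square integrable data, a stronger grading gives $O(N^{-3/2})$ in $L^2(\Gamma)$. No assumption on the active set is needed. For the postprocessing approach, with zero strictly between the control bounds, no choice of triangulations improves the two $L^2(\Gamma)$ orders uniformly in the data.

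**Keywords:** Neumann boundary control, a priori error estimates, boundary graded meshes, rough data, postprocessing, variational discretization

## 1 Introduction

We study finite element approximations of the problem

$$\min_{u\in U_{ad}}J(u),\qquad J(u):=\frac12\|Su-y_d\|^2_{L^2(\Omega)}+\frac\nu2\|u\|^2_{L^2(\Gamma)},\tag{1.1}$$

in which $y=Su$ is the weak solution of

$$-\Delta y+y=0\quad\text{in }\Omega,\qquad \partial_ny=u\quad\text{on }\Gamma,\tag{1.2}$$

and $U_{ad}:=\{u\in L^2(\Gamma):u_a\le u\le u_b\text{ a.e.}\}$. Here $\nu>0$ and $u_a\le u_b$ are real numbers, and $y_d\in L^2(\Omega)$. The domain $\Omega\subset\mathbb R^2$ is a bounded Lipschitz polygon with boundary $\Gamma$, corners $x^{(1)},\dots,x^{(m)}$ and interior angles $\omega_j\in(0,2\pi)\setminus\{\pi\}$. We put $\lambda_j:=\pi/\omega_j>1/2$, $r_j(x):=|x-x^{(j)}|$ and $\rho(x):=\operatorname{dist}(x,\Gamma)$.

Two discretizations are treated: the postprocessing approach of Meyer and Rösch [17] and the variational discretization of Hinze [12]. Mateos and Rösch [16] analyzed both for (1.1) on quasi-uniform meshes. Our starting point is the work of Apel, Pfefferer and Rösch [2]. They proved the order $3/2$ in $L^2(\Gamma)$ for linear elements on meshes graded towards the corners with parameters $\mu_j<\lambda_j$, and left open whether $\mu_j<1/3+2\lambda_j/3$ suffices. In [3] they obtained the bound $ch^2|\ln h|^{3/2}$ for Hölder continuous $y_d$ and $1/4<\mu_j<1/4+\lambda_j/2$. For the postprocessing approach, both papers assume that the edges on which the optimal control has kinks have total length $O(h)$.

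Pfefferer and Vexler [18] reduced the bound to $ch^2|\ln h|$ for $y_d\in H^1(\Omega)$ on convex polyhedra with edge angles below $2\pi/3$. They treat the unconstrained problem on quasi-uniform meshes and indicate extensions to polygons and to constraints. For $y_d\in L^2(\Omega)$ their order is still $3/2$.

Several other contributions are related. The result of [3] was extended to semilinear equations in [15] and to polyhedra in [5]. For the Neumann boundary value problem with Hölder data, the maximum norm bound $ch^2|\ln h|$ on corner graded meshes is proved in [4]. Pfefferer and Winkler [19] approximated normal derivatives in the Dirichlet problem on meshes with element size $h\sqrt\rho$, which have $O(h^{-2}|\ln h|)$ elements. Boundary concentrated $hp$-methods for control problems were shown in [6, 7] to converge with orders up to $N^{-1}$, and exponential convergence of $hp$-methods was established in [23]. These $hp$-results require data with analytic regularity.

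In the present article the element size near $x^{(j)}$ behaves like

$$h\,\rho^{1-\kappa}r_j^{\kappa-\mu_j},\qquad 0<\mu_j\le\kappa\le1 .$$

The meshes of [2, 3] correspond to $\kappa=1$. For every $\kappa>1/2$ the number $N$ of triangles remains of order $h^{-2}$. Suppose that $\rho^{-\sigma}y_d\in L^2(\Omega)$ with $0\le\sigma<1/2$, and let $2\le t\le\infty$. For elements of degree $k$ we prove that the control converges in $L^t(\Gamma)$ with every order below

$$\tau^*:=\min\Big\{k+1,\ \frac{1+\sigma+1/t}{\kappa},\ \min_j\frac{\lambda_j+1/t}{\mu_j}\Big\}.\tag{1.3}$$

The order $\tau^*$ itself is attained if the third entry, and for $t=\infty$ also the second, is larger than $\tau^*$. Nothing is assumed about the active set. With the grading parameters specified in Corollary 3.5, this has the following consequences.

- On the meshes of [2], the order $3/2$ holds for $y_d\in L^2(\Omega)$ under the weaker condition $\mu_j<1/3+2\lambda_j/3$.
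- For linear elements and $\kappa=3/4$, the $L^2(\Gamma)$ error is $O(h^2)=O(N^{-1})$ for every $y_d\in L^2(\Omega)$. Compared with [3], the logarithm, the Hölder continuity and the assumption on the kinks are all removed, while the order of $N$ is unchanged.
- For $y_d\in L^s(\Omega)$, $s>2$, a somewhat stronger grading gives the same bound in $L^\infty(\Gamma)$, again with $N\sim h^{-2}$.
- For $k\ge3$, still with piecewise constant controls, the $L^2(\Gamma)$ error is $O(N^{-3/2-\sigma})$.

The gain comes from the grading towards the sides. For $\kappa=1$ and Hölder data we obtain only orders below two, so the logarithmic bounds of [3, 18] are not improved on their own meshes.

The main tool is a weighted duality estimate. The use of a slowly varying mesh function as a weight is taken from Eriksson and Johnson [11], see also [9]. Regularized boundary distances, with a layer width chosen large enough for an absorption argument, appear in [18, 19]. The link between the weight $\rho^{-\sigma}$ and the order $3/2+\sigma$ on quasi-uniform meshes was found in [18]. The assumption on the active set is avoided by a discrete form of the Rolle-type argument known from the regularity theory of truncated functions, cf. Savaré [20].

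Section 2 provides regularity results and the optimality conditions. Section 3 introduces the meshes and states the main theorems. The finite element estimates are derived in Section 4 and applied to the fully discrete approach in Section 5. Section 6 treats the variational approach, and Section 7 contains the lower bounds.

We write $A\lesssim B$ if $A\le cB$, and $A\sim B$ if $A\lesssim B\lesssim A$. The constant $c$ may depend on $\Omega$, $\nu$, $k$, the exponents involved and the constants in the mesh conditions. It never depends on $h$, on the parameter $\ell$ introduced below, or on $y_d,u_a,u_b$. The norms of $L^2(\Omega)$ and $L^2(A)$ are denoted by $\|\cdot\|$ and $\|\cdot\|_A$, and likewise for scalar products. A prime marks a conjugate exponent.

## 2 Weighted regularity results and optimality conditions

For $\alpha\in\mathbb R^m$ let $r^\alpha:=\prod_jr_j^{\alpha_j}$. Scalars are identified with constant vectors, and inequalities between vectors hold componentwise. Let $\Omega_j$ be the set of points of $\bar\Omega$ for which $x^{(j)}$ is a nearest corner. Then $r^\alpha\sim r_j^{\alpha_j}$ on $\Omega_j$, and $r:=r^1\sim\min_jr_j$.

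Fix $0<\mu_j\le\kappa\le1$. For $0<\ell\le1$ we define

$$\begin{aligned}r_{j,\ell}&:=r_j+\ell^{1/\mu_j},& r_\ell^\alpha&:=\prod_jr_{j,\ell}^{\alpha_j},\qquad \delta_\ell:=\ell^{1/\kappa}r_\ell^{1-\mu/\kappa},\\ \rho_\ell&:=\rho+\delta_\ell,& H_\ell&:=\delta_\ell^\kappa\rho_\ell^{1-\kappa}=\ell\,r_\ell^{\kappa-\mu}\rho_\ell^{1-\kappa}.\end{aligned}\tag{2.1}$$

On $\Omega_j$ the function $\delta_\ell$ is equivalent to a weighted geometric mean of $\ell^{1/\mu_j}$ and $r_{j,\ell}$. Since $\rho\le r_j$, it follows that

$$\ell^{1/\mu_j}\lesssim\delta_\ell\le H_\ell\le\rho_\ell\lesssim r_{j,\ell}\quad\text{on }\Omega_j.\tag{2.2}$$

Consequently, on all of $\Omega$,

$$\rho_\ell\sim\rho+H_\ell,\qquad r_{j,\ell}\sim r_j+\delta_\ell\sim r_j+H_\ell .\tag{2.3}$$

Moreover $|\nabla\ln r_{j,\ell}|\lesssim1/\rho_\ell$, which gives $|\nabla\delta_\ell|+|\nabla\rho_\ell|\lesssim1$. Hence every product $\psi$ of real powers of the functions (2.1) satisfies

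$$|\nabla\psi|\lesssim\psi/\rho_\ell .\tag{2.4}$$

Let $a(y,v):=\int_\Omega(\nabla y\cdot\nabla v+yv)\,dx$. We define $Pf\in H^1(\Omega)$ by $a(v,Pf)=(f,v)$ for all $v\in H^1(\Omega)$. The adjoint of $S:L^2(\Gamma)\to L^2(\Omega)$ is then $S^*f=(Pf)|_\Gamma$. The first lemma collects known facts.

**Lemma 2.1.**

(i) *For $g\in L^2(\Gamma)$, $2\le t<\infty$ and $1<q<2$,*
$$\|Sg\|_{H^{1+1/t}(\Omega)}\lesssim\|g\|_{L^{t'}(\Gamma)},\qquad\|Sg\|_{W^{1,q}(\Omega)}\lesssim\|g\|_{L^1(\Gamma)}.$$

(ii) *If $0\le\beta<1$ and $\beta>1-\lambda$, then $\|r^\beta\nabla^2Sg\|\lesssim\|g\|_{H^1(\Gamma)}$.*

(iii) *If $-1/2<\alpha<1$, $\alpha>1-\lambda$ and $r^\alpha f\in L^2(\Omega)$, then $z=Pf$ satisfies*
$$\|r^\alpha\nabla^2z\|+\|r^{\alpha-1}\nabla z\|+\|z\|_{L^\infty(\Omega)}\lesssim\|r^\alpha f\|.$$

*Proof.* For $t=2$ the first estimate in (i) follows from [13], see [15, Lemma 2.2]. For $t>2$ we interpolate with $S:H^{-1/2}(\Gamma)\to H^1(\Omega)$ and use $L^{t'}(\Gamma)\hookrightarrow H^{1/t-1/2}(\Gamma)$. The second estimate is the dual form of Stampacchia's $L^\infty$ bound for right-hand sides in $W^{1,q}(\Omega)^*$, see [1].

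Assertion (ii) is contained in [15, Lemma 2.2], see also [2, Lemma 2.4].

In (iii) we have $f\in L^s(\Omega)$ for some $s>1$, so $z$ is bounded in $H^1(\Omega)\cap L^\infty(\Omega)$. The remaining bounds are Kondratiev's theorem [14, Chapter 6]. The exponents of the Neumann problem at $x^{(j)}$ are the integer multiples of $\lambda_j$, and none of them lies in $(0,1-\alpha_j]$. Thus, near $x^{(j)}$, the function $z$ is the sum of a constant and a function $z_j$ whose norms $\|r_j^{\alpha_j-2+i}\nabla^iz_j\|$, $i=0,1,2$, are bounded by $c\|r^\alpha f\|$. □

We now add a boundary weight. The exponents will be subject to

$$0\le\sigma<1/2,\qquad0\le\beta<1,\qquad\beta>1+\sigma-\lambda.\tag{2.5}$$

Such vectors $\beta$ exist because $\lambda>1/2$.

**Lemma 2.2.** *Under (2.5), for all $f\in L^2(\Omega)$ and $0<\ell\le1$,*
$$\|r^\beta\rho_\ell^{-\sigma}\nabla^2Pf\|\lesssim\|r^\beta\rho_\ell^{-\sigma}f\|.$$

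*Proof.* Let $z=Pf$ and $\psi:=r^\beta r_\ell^{-\sigma}$. The weight $\psi$ is equivalent to the minimum of at most $2^m$ weights $C_\alpha r^\alpha$, where $\alpha_j\in\{\beta_j-\sigma,\beta_j\}$ and the numbers $C_\alpha$ depend on $\ell$. We split $f$ according to which of these weights is smallest and apply Lemma 2.1(iii) to each part. Together with (2.2) this gives

$$\|\psi\nabla^2z\|+\|\psi r^{-1}\nabla z\|+\|\psi z\|\lesssim\|\psi f\|\lesssim\|r^\beta\rho_\ell^{-\sigma}f\|.\tag{2.6}$$

Cover $\Omega$ by discs $B$ of radius $R=R_B$ such that $r\sim R$ on $2B$, the discs $2B$ have bounded overlap, and each $B$ is of one of two types. Either $\rho\sim R$ on $B$, or $B$ is centred on a side and $2B\cap\Omega$ is a half disc on which $\rho=x_2$ in local coordinates. On discs of the first type $r^\beta\rho_\ell^{-\sigma}\sim\psi$ by (2.3), so they are covered by (2.6).

On a doubled disc of the second type, $\delta_\ell$ and $\psi$ are equivalent to constants $\delta_B$ and $\psi_B$. There we have

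$$r^\beta\rho_\ell^{-\sigma}\sim\psi_Bv,\qquad v:=\Big(\frac{R+\delta_B}{|x_2|+\delta_B}\Big)^\sigma\lesssim\Big(\frac R{|x_2|}\Big)^\sigma .$$

Since $\sigma<1/2$, the function $v^2$ is a Muckenhoupt $A_2$ weight on $\mathbb R^2$, uniformly in $R$ and $\delta_B$. The weighted Calderón–Zygmund inequality [8] therefore gives $\|v\nabla^2Z\|_{\mathbb R^2}\lesssim\|v\Delta Z\|_{\mathbb R^2}$ for compactly supported $Z\in H^2(\mathbb R^2)$.

Reflect $z$ and $f$ evenly across the side. The equation $-\Delta z+z=f$ then holds in $2B$. Take $Z=\chi(z-z_B)$, where $z_B$ is the mean of $z$ over $2B$ and $\chi$ is a cut-off function between $B$ and $2B$. The inequalities of Hölder and Sobolev show that $\|v\phi\|_{2B}\lesssim\|\phi\|_{2B}+R\|\nabla\phi\|_{2B}$ for $\phi\in H^1(2B)$. Applying this and Poincaré's inequality to the lower order terms of $\Delta Z$, we find

$$\|v\nabla^2z\|_B\lesssim\|vf\|_{2B}+\|\nabla^2z\|_{2B}+R^{-1}\|\nabla z\|_{2B}+\|z\|_{2B}.$$

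It remains to multiply by $\psi_B$, sum the squares and use (2.6). □

Let $\Pi v:=\max\{u_a,\min\{u_b,v\}\}$. The size of the data is measured by

$$D:=\|\rho^{-\sigma}y_d\|+|\Pi(0)|,\qquad 0\le\sigma<1/2.$$

This is finite for $\sigma=0$. If $y_d\in L^s(\Omega)$ with $s>2$, it is finite for all $\sigma<1/2-1/s$ by Hölder's inequality.

**Theorem 2.3.** *Problem (1.1) has exactly one solution $\bar u$. With $\bar y:=S\bar u$, $\bar f:=\bar y-y_d$ and $\bar p:=P\bar f$, it is characterized by*
$$(\bar p+\nu\bar u,u-\bar u)_\Gamma\ge0\quad\forall u\in U_{ad},\tag{2.7}$$
*or equivalently by $\bar u=\Pi(-\bar p|_\Gamma/\nu)$. Furthermore,*
$$\|S^*f\|_{H^1(\Gamma)}\lesssim\|f\|\quad\forall f\in L^2(\Omega),\qquad\|\rho^{-\sigma}\bar f\|+\|\bar u\|_{H^1(\Gamma)}\lesssim D.\tag{2.8}$$

*Proof.* The first part is standard, see [2, Theorem 2.5]. Lemma 2.1(iii) can be applied with some $0\le\alpha<1/2$. As $r^{-\alpha}\in L^4(\Omega)$, the operator $P$ maps $L^2(\Omega)$ boundedly into $W^{2,4/3}(\Omega)$. Functions in this space are continuous, and their gradients have traces in $L^2(\Gamma)$. This proves the first bound in (2.8).

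The constant $\Pi(0)$ is admissible, so $J(\bar u)\le J(\Pi(0))$ and $\|\bar u\|_\Gamma\lesssim D$. Lemma 2.1(i) yields $\|\bar y\|_{L^\infty(\Omega)}\lesssim D$, and hence $\|\rho^{-\sigma}\bar f\|\lesssim D$. The bound for $\bar u$ follows from the projection formula. □

## 3 Discretization and main results for the fully discrete approach

Let $\{\mathcal T_h\}$ be a shape regular family of conforming triangulations of $\Omega$ into closed triangles. We require that $h_T:=\operatorname{diam}T$ satisfies

$$c_1H_h(x)\le h_T\le c_2H_h(x)\qquad\forall x\in T,\ T\in\mathcal T_h.\tag{3.1}$$

The element size is thus of order $h$ in the interior, $h^{1/\kappa}$ in the middle of a side, and $h^{1/\mu_j}$ at $x^{(j)}$. For $\kappa=1$ this is the grading condition of [2]. Throughout, $h\le h_0$ with a sufficiently small $h_0$ that is independent of $y_d,u_a,u_b$.

**Lemma 3.1.** *Such families exist, and the number $N$ of triangles satisfies*
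$$N\sim\begin{cases}h^{-2}&\text{if }\kappa>1/2,\\ h^{-2}|\ln h|&\text{if }\kappa=1/2,\\ h^{-1/\kappa}&\text{if }\kappa<1/2.\end{cases}$$

*Proof.* Start from a fixed, compatibly labelled triangulation. As long as some $T$ satisfies $h_T>\min_TH_h$, refine it by newest vertex bisection with conforming closure. Every triangle $T'$ created in such a step satisfies $h_T\lesssim h_{T'}$ and $\operatorname{dist}(T,T')\lesssim h_{T'}$, see [22, Section 5]. By (2.2) and (2.4), $H_h$ is Lipschitz continuous uniformly in $h$. Hence $\max_{T'}H_h\lesssim h_{T'}$. The process therefore terminates, and the resulting mesh satisfies (3.1).

We have $N\sim\int_\Omega H_h^{-2}\,dx$. The region $r_j\le h^{1/\mu_j}$ contributes $O(1)$. For $R\ge h^{1/\mu_j}$, the part of $\Omega_j$ with $R\le r_j\le2R$ contributes at most a multiple of

$$h^{-2}R^{2\mu_j-2\kappa+1}\int_0^{2R}\big(s+h^{1/\kappa}R^{1-\mu_j/\kappa}\big)^{2\kappa-2}\,ds .$$

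In the three cases this is bounded by multiples of $h^{-2}R^{2\mu_j}$, $h^{-2}|\ln h|R^{2\mu_j}$ and $h^{-1/\kappa}R^{\mu_j/\kappa}$. Summation over dyadic $R$ gives the upper bounds. The lower bounds follow by integrating over a fixed neighbourhood of the midpoint of a side. □

Let $V_h\subset C(\bar\Omega)$ consist of the piecewise polynomials of degree at most $k$, where $k\ge1$. Let $U_h$ be the space of functions on $\Gamma$ which are constant on each boundary edge, and let $Q_h$ be the $L^2(\Gamma)$-projection onto $U_h$. We define $S_hu\in V_h$ and $P_hf\in V_h$ by

$$a(S_hu,v_h)=(u,v_h)_\Gamma,\qquad a(v_h,P_hf)=(f,v_h)\qquad\forall v_h\in V_h,$$

so that $S_h^*f=(P_hf)|_\Gamma$. The fully discrete problem is

$$\min_{u_h\in U_h\cap U_{ad}}J_h(u_h),\qquad J_h(u):=\frac12\|S_hu-y_d\|^2+\frac\nu2\|u\|_\Gamma^2 .\tag{3.2}$$

Its unique solution $\bar u_h$, together with $\bar y_h:=S_h\bar u_h$ and $\bar p_h:=P_h(\bar y_h-y_d)$, satisfies

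$$(\bar p_h+\nu\bar u_h,u_h-\bar u_h)_\Gamma\ge0\qquad\forall u_h\in U_h\cap U_{ad}.\tag{3.3}$$

**Definition 3.2.** A triple $(\sigma,t,\tau)$ with $0\le\sigma<1/2$, $2\le t\le\infty$ and $\tau\ge0$ is called *admissible* if
$$\tau\le k+1,\qquad\tau\kappa\le1+\sigma+\frac1t,\qquad\tau\mu<\lambda+\frac1t,$$
where the second inequality has to be strict if $t=\infty$.

**Theorem 3.3.** *Let the meshes satisfy (3.1), let $(\sigma,t,\tau)$ be admissible, and let $\rho^{-\sigma}y_d\in L^2(\Omega)$. Then*
$$\|\bar y-\bar y_h\|_{L^2(\Omega)}+\|\bar p-\bar p_h\|_{L^t(\Gamma)}\lesssim h^\tau D .$$

This is proved in Section 5. It implies the following estimate for the postprocessed control $\tilde u_h:=\Pi(-\bar p_h|_\Gamma/\nu)$.

**Theorem 3.4.** *Under the assumptions of Theorem 3.3,*
$$\|\bar u-\tilde u_h\|_{L^t(\Gamma)}\lesssim h^\tau D .$$

*Proof.* The function $\Pi$ has Lipschitz constant at most one, so $|\bar u-\tilde u_h|\le|\bar p-\bar p_h|/\nu$ on $\Gamma$. □

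**Corollary 3.5.** *Let the meshes satisfy (3.1), always with $\mu\le\kappa$.*

(i) *If $k=1$, $\kappa=1$, $\mu<1/3+2\lambda/3$ and $y_d\in L^2(\Omega)$, then $\|\bar u-\tilde u_h\|_{L^2(\Gamma)}=O(h^{3/2})$.*

(ii) *If $k=1$, $1/2<\kappa\le3/4$, $\mu<1/4+\lambda/2$ and $y_d\in L^2(\Omega)$, then*
$$\|\bar u-\tilde u_h\|_{L^2(\Gamma)}=O(h^2)=O(N^{-1}).$$
*The choice $\kappa=3/4$, $\mu=1/2$ works on every polygon. For bounded $y_d$, every $\kappa\in(1/2,1)$ is allowed.*

(iii) *If $k=1$, $y_d\in L^s(\Omega)$ with $s>2$, $1/2<\kappa<3/4-1/(2s)$ and $\mu<\lambda/2$, then*
$$\|\bar u-\tilde u_h\|_{L^\infty(\Gamma)}=O(h^2)=O(N^{-1}).$$

(iv) *If $k\ge1$, $0\le\sigma<1/2$, $\kappa=(3/2+\sigma)/(k+1)$ and $\mu<(\lambda+1/2)/(k+1)$, then*
$$\|\bar u-\tilde u_h\|_{L^2(\Gamma)}\lesssim h^{k+1}D\sim\begin{cases}N^{-\min\{(k+1)/2,\ 3/2+\sigma\}}D&\text{if }(k,\sigma)\ne(2,0),\\ (N/\ln N)^{-3/2}D&\text{if }(k,\sigma)=(2,0).\end{cases}$$

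*Proof.* Combine Theorem 3.4 with Lemma 3.1. In (i) and (ii) take the triples $(0,2,3/2)$ and $(0,2,2)$. For bounded data take $(\sigma,2,2)$ with $\sigma$ close to $1/2$. In (iii) take $(\sigma,\infty,2)$ with $2\kappa-1<\sigma<1/2-1/s$, and in (iv) take $(\sigma,2,k+1)$. □

## 4 Finite element error estimates

Let $\tilde T$ be the union of the triangles which meet $T$. For $\ell\ge h$ we have $h_T\lesssim\rho_h\le\rho_\ell$ on $T$. By (2.4), every product of powers of the functions (2.1) is therefore equivalent to a constant on $T$, and hence on $\tilde T$. We denote the values of $\rho_h$ and $r_h^\alpha$ at the barycentre of $T$ by $\rho_T$ and $r_T^\alpha$, and we put $\theta_T:=h_T/\rho_T\lesssim1$. The grading conditions enter through the following inequality.

**Lemma 4.1.** *If $0\le\tau\le k+1$, $\tau\kappa\le d$ and $\gamma\le d-\tau\mu$, then $\theta_T^{k+1}\rho_T^d\,r_T^{-\gamma}\lesssim h^\tau$.*

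*Proof.* We have $\theta_T\sim h\,r_T^{\kappa-\mu}\rho_T^{-\kappa}$ and $\theta_T^{k+1}\lesssim\theta_T^\tau$. By (2.2), the expression is thus bounded by a multiple of
$$h^\tau r_T^{\tau\kappa-\tau\mu-\gamma}\rho_T^{d-\tau\kappa}\lesssim h^\tau r_T^{d-\tau\mu-\gamma}\lesssim h^\tau.\qquad\square$$

Let $\beta\ge0$. By (2.3), $r_j\sim r_{j,h}$ on $T$ if $\operatorname{dist}(T,x^{(j)})\ge h_T$, and $r_{j,h}\sim h_T$ on $T$ otherwise. Integration yields

$$\|r^{-\beta}\|_{L^s(T)}\lesssim h_T^{2/s}r_T^{-\beta}\qquad\text{if }s\beta<2.\tag{4.1}$$

Given $0\le\beta<1$, we always choose $q\in(1,2)$ so close to $2$ that $q'\beta<2$. Let $I_h$ be the Lagrange interpolant in $V_h$, and let $1/s=1/q'+1/2$. Then $W^{2,s}(T)\hookrightarrow W^{1,q'}(T)\cap C(T)$. The Bramble–Hilbert lemma, Hölder's inequality and (4.1) give

$$\|\nabla(z-I_hz)\|_{L^{q'}(T)}+h_T^{-1}\|z-I_hz\|_{L^{q'}(T)}\lesssim\|\nabla^2z\|_{L^s(T)}\lesssim h_T^{2/q'}r_T^{-\beta}\|r^\beta\nabla^2z\|_T.\tag{4.2}$$

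Local approximation errors will be measured by

$$E_T(v):=h_T^{1-2/q}\big(\|\nabla v\|_{L^q(T)}+h_T^{-1}\|v\|_{L^q(T)}\big).$$

This quantity scales like the $H^1$ seminorm. The exponent $q<2$ is needed for the case $t=\infty$, in which the Neumann datum of the dual problem is controlled only in $L^1(\Gamma)$.

**Lemma 4.2.** *Assume (2.5). Then for all $g\in L^2(\Gamma)$ and $v_h\in V_h$,*
$$\|\rho^\sigma(S-S_h)g\|^2\lesssim\sum_{T}\big(h_T\rho_T^\sigma r_T^{-\beta}E_T(Sg-v_h)\big)^2 .$$

*Proof.* Let $\ell=Kh\le1$, where $K\ge1$ will be fixed at the end. Until then all constants are independent of $K$. We use the weights

$$M:=\rho_\ell^\sigma r_\ell^{-\beta},\qquad W:=H_\ell M,$$

with barycentric values $M_T$ and $W_T$. By (2.2) and (2.4), $|\nabla W|\lesssim M$. Write $e:=(S-S_h)g=\eta+e_h$ with $\eta:=Sg-v_h$ and $e_h\in V_h$, and put

$$X^2:=\|W\nabla e_h\|^2+\|We_h\|^2,\qquad Y:=\|Me_h\|,\qquad E^2:=\sum_TW_T^2E_T(\eta)^2 .$$

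*Step 1: energy estimate.* Let $\phi:=W^2e_h$. On $T$ we write $\phi=W_T^2e_h+\phi_T$ with $\phi_T:=(W^2-W_T^2)e_h$. Since $|\nabla W^2|\lesssim W_TM_T$ on $T$, inverse inequalities for $e_h$ give

$$\|\phi_T\|_{H^1(T)}+\|\phi_T\|_{L^\infty(T)}\lesssim W_TM_T\|e_h\|_T .$$

Also $\|I_h\phi_T\|_{H^1(T)}\lesssim\|\phi_T\|_{L^\infty(T)}$. Therefore

$$\begin{aligned}\|\phi-I_h\phi\|_{H^1(T)}&\lesssim W_TM_T\|e_h\|_T,\\ \|I_h\phi\|_{H^1(T)}&\lesssim W_T^2\|e_h\|_{H^1(T)}+W_TM_T\|e_h\|_T .\end{aligned}$$

The Galerkin orthogonality $a(e,I_h\phi)=0$ implies

$$X^2=a(e_h,\phi-I_h\phi)-a(\eta,I_h\phi)-2(W\nabla e_h,e_h\nabla W).$$

By Hölder's inequality and an inverse inequality, the contribution of $T$ to $a(\eta,I_h\phi)$ is at most $cE_T(\eta)\|I_h\phi\|_{H^1(T)}$. Thus $X^2\lesssim XY+E(X+Y)$, which gives $X\lesssim Y+E$. The scaled Sobolev inequality $\|\eta\|_T\lesssim h_TE_T(\eta)$ and the bound $h_TM_T\lesssim W_T$ show that $\|M\eta\|\lesssim E$. We conclude that

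$$X\lesssim\|Me\|+E.\tag{4.3}$$

*Step 2: a small factor.* By (2.1), $H_h/H_\ell\le1/K$. By (2.3),

$$r_{j,\ell}\sim r_j+H_\ell\le\frac{H_\ell}{H_h}(r_j+H_h)\sim\frac{H_\ell}{H_h}\,r_{j,h}.$$

On $\Omega_j$ this yields $H_hr_h^{-\beta}\lesssim(H_h/H_\ell)^{1-\beta_j}H_\ell r_\ell^{-\beta}$. With $\varepsilon:=K^{\max_j\beta_j-1}$ we obtain

$$h_Tr_T^{-\beta}\rho_\ell^\sigma\lesssim\varepsilon W_T\quad\text{on }T.\tag{4.4}$$

*Step 3: duality.* Let $z:=P(M^2e)$. Since $r^\beta\rho_\ell^{-\sigma}M\le1$, Lemma 2.2 gives $\|r^\beta\rho_\ell^{-\sigma}\nabla^2z\|\lesssim\|Me\|$. Using (4.2) and (4.4), we get

$$\begin{aligned}\|Me\|^2=a(e,z-I_hz)&\lesssim\sum_T\|e\|_{W^{1,q}(T)}\,h_T^{2/q'}r_T^{-\beta}\|r^\beta\nabla^2z\|_T\\&\lesssim\sum_T\big(E_T(\eta)+\|e_h\|_{H^1(T)}\big)\,h_Tr_T^{-\beta}\|r^\beta\nabla^2z\|_T\\&\lesssim\varepsilon(E+X)\|Me\|.\end{aligned}$$

Together with (4.3), this shows $\|Me\|\le c\varepsilon(E+\|Me\|)$. We fix $K$ such that $c\varepsilon\le1/2$ and require $h_0\le1/K$. Then $\|Me\|\le E$. Finally $\rho^\sigma\lesssim M$, and $W_T\lesssim h_T\rho_T^\sigma r_T^{-\beta}$ for this fixed $K$. □

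The next lemma exploits that $Sg$ solves a homogeneous equation.

**Lemma 4.3.** *Let $g\in L^2(\Gamma)$ and $w=Sg$.*

(i) *Put $\zeta:=1/t$ if $2\le t<\infty$, and $\zeta:=1-2/q$ if $t=\infty$. There is $v_h\in V_h$ with*
$$\sum_T\big(\rho_T^{-\zeta}\theta_T^{-k}E_T(w-v_h)\big)^2\lesssim\|g\|^2_{L^{t'}(\Gamma)}.$$

(ii) *If $g\in H^1(\Gamma)$ and (2.5) holds with $\sigma=0$, then*
$$\sum_T\big(r_T^\beta\rho_T^{-1}\theta_T^{-k}E_T(w-I_hw)\big)^2\lesssim\|g\|^2_{H^1(\Gamma)}.$$

*Proof.* We first show that, in the respective cases,

$$\|\rho^{k-\zeta}\nabla^{k+1}w\|\lesssim\|g\|_{L^{t'}(\Gamma)},\qquad\|r^\beta\rho^{k-1}\nabla^{k+1}w\|\lesssim\|g\|_{H^1(\Gamma)}.\tag{4.5}$$

Take a Whitney covering of $\Omega$ by discs $B$ of radius $R$, so that $\rho\sim R$ on $2B$ and the discs $2B$ have bounded overlap. All derivatives of $w$ solve $-\Delta v+v=0$. Let $v$ be a first derivative and $v_B$ its mean over $2B$. For $t<\infty$, interior estimates for $v-v_B$ and the fractional Poincaré inequality give

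$$R^k\|\nabla^kv\|_B\lesssim\|v-v_B\|_{2B}+R^2\|v_B\|_{2B}\lesssim R^\zeta\|v\|_{H^\zeta(2B)}.$$

For $t=\infty$, interior estimates give $R^k\|\nabla^kv\|_B\lesssim R^{\zeta}\|v\|_{L^q(2B)}$. In the same way $R^{k-1}\|\nabla^{k+1}w\|_B\lesssim\|\nabla^2w\|_{2B}$. We multiply by the appropriate weights and sum the squares. Here we use the Slobodeckij form of the $H^\zeta$ norm for $t<\infty$, and $q<2$ for $t=\infty$. Then (4.5) follows from Lemma 2.1(i) and (ii).

Choose $v_h=I_hw$, except in case (i) with $t=\infty$, where $v_h$ is the Scott–Zhang interpolant [21]. Suppose first that $\operatorname{dist}(\tilde T,\Gamma)\ge h_T$. Then $\rho\sim\rho_T$ and $r^\beta\sim r_T^\beta$ on $\tilde T$ by (2.3), and

$$E_T(w-v_h)\lesssim h_T^k\|\nabla^{k+1}w\|_{\tilde T}.$$

The sums over these triangles are bounded by (4.5).

For all other triangles $\rho_T\sim h_T$ and $\theta_T\sim1$. Here we use

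$$E_T(w-v_h)\lesssim\begin{cases}h_T^\zeta|w|_{H^{1+\zeta}(T)}&\text{in (i), }t<\infty,\\ h_T^\zeta\|\nabla w\|_{L^q(\tilde T)}&\text{in (i), }t=\infty,\\ h_Tr_T^{-\beta}\|r^\beta\nabla^2w\|_T&\text{in (ii)}.\end{cases}$$

These bounds follow from the fractional Bramble–Hilbert lemma [10], from [21], and from (4.2), respectively. Summation and Lemma 2.1 complete the proof. □

**Theorem 4.4.** *If $(\sigma,t,\tau)$ is admissible, then*
$$\|(S^*-S_h^*)f\|_{L^t(\Gamma)}\lesssim h^\tau\|\rho^{-\sigma}f\|,\tag{4.6}$$
$$\|(S-S_h)g\|\lesssim h^\tau\|g\|_{H^1(\Gamma)}.\tag{4.7}$$

*Proof.* Let $d:=1+\sigma+\zeta$, with $\zeta$ from Lemma 4.3. We claim that $\beta$ and $q$ can be chosen such that (2.5) holds, $q'\beta<2$, and

$$\tau\kappa\le d,\qquad\beta\le d-\tau\mu.\tag{4.8}$$

For $t<\infty$, admissibility and $\mu\le\kappa$ give $d-\tau\mu_j\ge0$ and $d-\tau\mu_j>1+\sigma-\lambda_j$. We take $\beta_j=0$ if $1+\sigma-\lambda_j<0$, and $\beta_j$ slightly larger than $1+\sigma-\lambda_j$ otherwise. For $t=\infty$ the same choice gives $\beta<1+\sigma-\tau\mu$, and $\tau\kappa<1+\sigma$ holds by assumption. Hence (4.8) is valid once $q$ is close enough to $2$.

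By Lemma 4.1,

$$h_T\rho_T^\sigma r_T^{-\beta}=\big(\theta_T^{k+1}\rho_T^dr_T^{-\beta}\big)\rho_T^{-\zeta}\theta_T^{-k}\lesssim h^\tau\rho_T^{-\zeta}\theta_T^{-k}.$$

Lemmas 4.2 and 4.3(i) now give $\|\rho^\sigma(S-S_h)g\|\lesssim h^\tau\|g\|_{L^{t'}(\Gamma)}$ for all $g\in L^2(\Gamma)$. Since $((S^*-S_h^*)f,g)_\Gamma=(f,(S-S_h)g)$ and $L^2(\Gamma)$ is dense in $L^{t'}(\Gamma)$, we obtain (4.6).

For (4.7) we apply Lemma 4.2 with $\sigma=0$ and a new vector $\beta$. Admissibility implies $\tau\mu\le\tau\kappa<2$. At convex corners let $\beta_j=0$. At reentrant corners we have $\tau\mu_j<\lambda_j+1/2<2\lambda_j$, so there is $\beta_j\in(1-\lambda_j,1)$ with $2\beta_j\le2-\tau\mu_j$. Lemma 4.1 with $d=2$ and $\gamma=2\beta$ gives

$$h_Tr_T^{-\beta}=\big(\theta_T^{k+1}\rho_T^2r_T^{-2\beta}\big)r_T^\beta\rho_T^{-1}\theta_T^{-k}\lesssim h^\tau r_T^\beta\rho_T^{-1}\theta_T^{-k},$$

and (4.7) follows from Lemma 4.3(ii). □

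**Corollary 4.5.** *For $f\in L^2(\Omega)$ and $g\in L^2(\Gamma)$,*
$$\|S_h^*f\|_{L^\infty(\Gamma)}\lesssim\|f\|,\qquad\|S_hg\|\lesssim\|g\|_{L^1(\Gamma)}.$$

*Proof.* The triple $(0,\infty,0)$ is admissible, so the first bound follows from (4.6) and (2.8). The second is its dual. □

The last lemma of this section replaces the assumption on the active set. A function may cross a control bound on many edges, but its slope must change sign between two crossings. The slopes at all crossings together are therefore controlled by second derivatives.

**Lemma 4.6.** *For $v\in W^{2,1}(\Omega)$ let $\Lambda(v):=\sum_{T\cap\Gamma\ne\emptyset}h_T\|\nabla^2v\|_{L^1(T)}$. Then*
$$\|Q_h\Pi v-\Pi Q_hv\|_{L^1(\Gamma)}\lesssim\Lambda(v)+h^{2/\kappa}\|v\|_{L^\infty(\Gamma)} .$$

*Proof.* Let $v_I$ be the continuous piecewise linear nodal interpolant of $v$. The embedding $W^{2,1}(T)\hookrightarrow C(T)$, the trace theorem in $W^{1,1}(T)$ and scaling give

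$$\|v-v_I\|_{L^\infty(T)}+\|\nabla v-\nabla v_I|_T\|_{L^1(\partial T)}\lesssim\|\nabla^2v\|_{L^1(T)}.\tag{4.9}$$

In particular $\|v-v_I\|_{L^1(\Gamma)}\lesssim\Lambda(v)$. Both $Q_h$ and $\Pi$ are nonexpansive in $L^1(\Gamma)$, so it suffices to estimate $C_h:=Q_h\Pi v_I-\Pi Q_hv_I$.

Fix a side and one of its endpoints $x^{(j)}$. Let $G_1,\dots,G_n$ be the consecutive edges from $x^{(j)}$ up to the first edge which contains the midpoint of the side. The $2m$ chains of this kind cover $\Gamma$. Let $d_i$ be the slope of $v_I$ on $G_i$, and let $b_i:=\max_{l\le i}|G_l|^2$. Along the chain $H_h\sim h^{1/\kappa}r_{j,h}^{1-\mu_j/\kappa}$, which is nondecreasing in $r_j$. Hence $b_i\sim|G_i|^2$.

By (4.9), the jump of $\nabla v_I$ across the common edge of two triangles $T,T'$ is at most $ch_T^{-1}\|\nabla^2v\|_{L^1(T\cup T')}$. We pass from $G_i$ to $G_{i+1}$ through the triangles around their common vertex and obtain

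$$V:=\sum_{i<n}b_i|d_{i+1}-d_i|\lesssim\Lambda(v).$$

Let $\mathcal I$ be the set of indices $i$ for which $v_I-u_a$ has strictly opposite signs at the endpoints of $G_i$. If $i<i'$ are successive elements of $\mathcal I$, then $v_I$ takes the value $u_a$ inside both $G_i$ and $G_{i'}$. Thus $d_ld_i<0$ for some $l$ with $i<l\le i'$. Since $(b_i)$ is nondecreasing,

$$b_i|d_i|\le b_i|d_l-d_i|\le\sum_{i\le s<i'}b_s|d_{s+1}-d_s|.$$

For the largest $i\in\mathcal I$ we have instead $b_i|d_i|\le b_n|d_n|+\sum_{i\le s<n}b_s|d_{s+1}-d_s|$. The ranges of summation are disjoint, so

$$\sum_{i\in\mathcal I}b_i|d_i|\le V+b_n|d_n|.$$

On the edges which meet the second quarter of the side, $b_i\sim h^{2/\kappa}$. The mean slope of $v_I$ over this quarter is at most $c\|v\|_{L^\infty(\Gamma)}$ in modulus. It differs from $d_n$ by no more than the variation of the slopes on these edges. Therefore

$$b_n|d_n|\lesssim h^{2/\kappa}\|v\|_{L^\infty(\Gamma)}+V.$$

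The same argument applies to $u_b$. If $v_I$ crosses neither bound on $G_i$, then $\Pi$ is affine on $v_I(G_i)$, and $C_h=0$ on $G_i$. On any edge, both terms of $C_h$ lie in the interval $\Pi(v_I(G_i))$, so $\|C_h\|_{L^1(G_i)}\le b_i|d_i|$. Summing over the crossing edges proves the lemma. □

## 5 Supercloseness and proof of Theorem 3.3

In this section the assumptions of Theorem 3.3 are in force. The triples $(\sigma,2,\tau)$ and $(0,2,\tau/2)$ are then admissible as well. Since $\tau\kappa<2$, every boundary edge $G$ satisfies

$$|G|\lesssim h^{1/\kappa}\le h^{\tau/2}.\tag{5.1}$$

We follow the supercloseness strategy of [17, 16, 2], with the comparison function

$$\hat u_h:=\Pi(-Q_h\bar p/\nu)\in U_h\cap U_{ad}$$

in place of the midpoint interpolant of $\bar u$.

**Lemma 5.1.** *We have $\|\bar y-S_h\hat u_h\|\lesssim h^\tau D$.*

*Proof.* We decompose

$$\bar y-S_h\hat u_h=(S-S_h)\bar u+S_h(\bar u-Q_h\bar u)+S_h(Q_h\bar u-\hat u_h).$$

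The first term is bounded by (4.7) and (2.8).

For the second term let $f\in L^2(\Omega)$. The orthogonality of $Q_h$, the estimates (2.8) and (5.1), and (4.6) for the triple $(0,2,\tau/2)$ give

$$\begin{aligned}(S_h(\bar u-Q_h\bar u),f)&=(\bar u-Q_h\bar u,\,S_h^*f-Q_hS^*f)_\Gamma\\&\lesssim h^{1/\kappa}D\,\big(\|(S_h^*-S^*)f\|_\Gamma+h^{1/\kappa}\|S^*f\|_{H^1(\Gamma)}\big)\lesssim h^\tau D\|f\|.\end{aligned}$$

For the third term we use Corollary 4.5 and Lemma 4.6 with $v=-\bar p/\nu$:

$$\|S_h(Q_h\bar u-\hat u_h)\|\lesssim\Lambda(\bar p)+h^{2/\kappa}\|\bar p\|_{L^\infty(\Gamma)}\lesssim\Lambda(\bar p)+h^\tau D .$$

Choose $\beta$ according to (2.5) and (4.8) with $d=3/2+\sigma$. If $T$ meets $\Gamma$, then $\rho_T\sim h_T$. Hence (4.1) with $s=2$ and Lemma 4.1 yield

$$h_T\|\nabla^2\bar p\|_{L^1(T)}\lesssim h_T^{1/2}\rho_T^{3/2+\sigma}r_T^{-\beta}\|r^\beta\rho_h^{-\sigma}\nabla^2\bar p\|_T\lesssim h^\tau h_T^{1/2}\|r^\beta\rho_h^{-\sigma}\nabla^2\bar p\|_T .$$

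By shape regularity, $\sum_{T\cap\Gamma\neq\emptyset}h_T\lesssim1$. The Cauchy–Schwarz inequality, Lemma 2.2 and (2.8) now show that $\Lambda(\bar p)\lesssim h^\tau\|\rho^{-\sigma}\bar f\|\lesssim h^\tau D$. □

**Lemma 5.2 (Supercloseness).** *We have $\|\bar u_h-\hat u_h\|_\Gamma\lesssim h^\tau D$.*

*Proof.* Put $w_h:=\bar u_h-\hat u_h\in U_h$. The definition of $\hat u_h$ implies

$$(\bar p+\nu\hat u_h,w_h)_\Gamma=(Q_h\bar p+\nu\hat u_h,w_h)_\Gamma\ge0.$$

Adding (3.3) with $u_h=\hat u_h$, we obtain

$$\begin{aligned}\nu\|w_h\|_\Gamma^2&\le(\bar p-\bar p_h,w_h)_\Gamma\\&=((S^*-S_h^*)\bar f,w_h)_\Gamma+(\bar y-S_h\hat u_h,S_hw_h)-\|S_hw_h\|^2 .\end{aligned}$$

We drop the last term. The other two are at most $ch^\tau D\|w_h\|_\Gamma$ by (4.6), (2.8), Lemma 5.1 and Corollary 4.5. □

*Proof of Theorem 3.3.* Lemmas 5.1 and 5.2 and Corollary 4.5 give

$$\|\bar y-\bar y_h\|\le\|\bar y-S_h\hat u_h\|+\|S_h(\hat u_h-\bar u_h)\|\lesssim h^\tau D.$$

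On $\Gamma$ we have $\bar p-\bar p_h=(S^*-S_h^*)\bar f+S_h^*(\bar y-\bar y_h)$. By (4.6), Corollary 4.5 and (2.8),

$$\|\bar p-\bar p_h\|_{L^t(\Gamma)}\lesssim h^\tau\|\rho^{-\sigma}\bar f\|+\|\bar y-\bar y_h\|\lesssim h^\tau D.\qquad\square$$

## 6 Variational discretization

Let $u_h^*$ be the minimizer of $J_h$ over all of $U_{ad}$, as proposed in [12]. With $y_h^*:=S_hu_h^*$ and $p_h^*:=P_h(y_h^*-y_d)$, it satisfies

$$(p_h^*+\nu u_h^*,u-u_h^*)_\Gamma\ge0\qquad\forall u\in U_{ad},\tag{6.1}$$

that is, $u_h^*=\Pi(-p_h^*|_\Gamma/\nu)$.

**Theorem 6.1.** *Under the assumptions of Theorem 3.3,*
$$\|\bar y-y_h^*\|_{L^2(\Omega)}+\|\bar u-u_h^*\|_{L^t(\Gamma)}\lesssim h^\tau D.$$
*In particular, Corollary 3.5 holds with $u_h^*$ in place of $\tilde u_h$.*

*Proof.* Let $w:=u_h^*-\bar u$. We test (2.7) with $u_h^*$ and (6.1) with $\bar u$. Adding the two inequalities gives

$$\nu\|w\|_\Gamma^2\le((S^*-S_h^*)\bar f,w)_\Gamma+((S-S_h)\bar u,S_hw)-\|S_hw\|^2 .$$

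Theorem 4.4, Corollary 4.5 and (2.8) yield $\|w\|_\Gamma\lesssim h^\tau D$, and then $\|\bar y-y_h^*\|\lesssim h^\tau D$. Finally,

$$\nu|\bar u-u_h^*|\le|(S^*-S_h^*)\bar f|+|S_h^*(\bar y-y_h^*)|\quad\text{on }\Gamma,$$

so the $L^t(\Gamma)$ estimate follows from (4.6) and Corollary 4.5. □

## 7 Lower bounds and concluding remarks

Assume that $u_a<0<u_b$, so that $D=\|\rho^{-\sigma}y_d\|$. The postprocessed control is defined on any conforming triangulation $\mathcal T$, shape regular or not. Its worst case error is

$$\mathcal E(\mathcal T):=\sup\Big\{\frac{\|\bar u-\tilde u_h\|_{L^t(\Gamma)}}{\|\rho^{-\sigma}y_d\|}\ :\ 0<\|\rho^{-\sigma}y_d\|<\infty\Big\}.$$

Theorem 3.4 states that $\mathcal E(\mathcal T_h)\lesssim h^\tau$ for admissible triples.

**Theorem 7.1.** *Let $u_a<0<u_b$, $0\le\sigma<1/2$ and $2\le t\le\infty$.*

(i) *Every conforming triangulation with $N$ triangles satisfies*
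$$\mathcal E(\mathcal T)\ge c\,N^{-\min\{(k+1)/2,\ 1+\sigma+1/t\}},$$
*where $c>0$ is independent of $\mathcal T$.*

(ii) *Meshes with property (3.1) satisfy $\mathcal E(\mathcal T_h)\gtrsim h^{\tau^*}$, with $\tau^*$ from (1.3).*

*Proof.* For the problems without constraints, $\bar u$, $\bar u_h$ and $\bar p_h$ are bounded functions which depend linearly on $y_d$. After multiplying $y_d$ by a small factor, they coincide with their constrained counterparts, and $\tilde u_h=-\bar p_h|_\Gamma/\nu$. We may therefore ignore the constraints. Then $(\nu+S^*S)\bar u=S^*y_d$, and $\tilde u_h$ belongs on every boundary edge to the space $\mathcal P_k$ of polynomials of degree at most $k$.

*Step 1: the interior.* Fix a closed disc $B\subset\Omega$. Let $n$ be the number of sets $Z=T\cap B$ of positive area, and let $\pi_k$ be the piecewise $L^2$-projection onto $\mathcal P_k$ on these sets. The functions $w_i:=\exp(x_i)$, $i=1,2$, satisfy $w_i=Sg_i$, where $g_i$ is the normal derivative of $w_i$.

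Take $y_d=w_i-\pi_kw_i$ on $B$ and $y_d=0$ elsewhere. This function is orthogonal to $V_h$, so $\tilde u_h=0$. On the other hand,

$$\|y_d\|^2=(y_d,Sg_i)=(\bar u,(\nu+S^*S)g_i)_\Gamma\lesssim\|\bar u\|_{L^t(\Gamma)}.$$

Since $\rho\sim1$ on $B$, we get $\mathcal E\gtrsim\|w_i-\pi_kw_i\|_B$ for $i=1,2$.

By John's theorem, the convex set $Z$ contains an ellipse of area at least $|Z|/4$. Its major semi-axis has length $l\gtrsim|Z|^{1/2}$ and a unit direction $\xi$. Transplant a fixed nonnegative bump function affinely from the unit disc to this ellipse, and call the result $\varphi$. Then $\psi:=\partial_\xi^{k+1}\varphi$ is orthogonal to $\mathcal P_k$, and

$$\|\psi\|_Z\lesssim l^{-k-1}|Z|^{1/2},\qquad|(w_i,\psi)_Z|=|\xi_i|^{k+1}(w_i,\varphi)_Z\gtrsim|\xi_i|^{k+1}|Z|.$$

It follows that $\sum_i\|w_i-\pi_kw_i\|_Z^2\gtrsim|Z|^{k+2}$. By Jensen's inequality, $\sum_Z|Z|^{k+2}\ge|B|^{k+2}n^{-k-1}$. Thus $\mathcal E\gtrsim n^{-(k+1)/2}$. We always have $n\le N$, and $n\lesssim h^{-2}$ under (3.1).

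*Step 2: the sides.* Let $p=Pf$ with bounded $f\neq0$. The control $\bar u=-p|_\Gamma/\nu$ is optimal for $y_d=S\bar u-f$. By Lemma 2.1(i) and (2.8), $\|\rho^{-\sigma}y_d\|\lesssim\|\rho^{-\sigma}f\|$. Hence, for each segment $G$ contained in a boundary edge,

$$\mathcal E\gtrsim\frac{\operatorname{dist}_{L^t(G)}(p,\mathcal P_k)}{\|\rho^{-\sigma}f\|}.\tag{7.1}$$

Let $G$ have small length $l$ and lie in the middle third of a side. In local coordinates, $G=(0,l)\times\{0\}$. Take $p=\varphi(x_1/l)\chi(x_2/l)$ with fixed functions $0\ne\varphi\in C_c^\infty(0,1)$ and $\chi\in C_c^\infty(-1,1)$, where $\chi=1$ near zero. Then $p=Pf$ for $f=-\Delta p+p$. The numerator in (7.1) is of order $l^{1/t}$, and the denominator is at most $cl^{-1-\sigma}$. Thus $\mathcal E\gtrsim l^{1+\sigma+1/t}$.

We can always choose $l\sim1/N$, which together with Step 1 proves (i). Under (3.1) we can choose $l\sim h^{1/\kappa}$.

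*Step 3: the corners.* If $\lambda_j\ge2$, then $(\lambda_j+1/t)/\mu_j$ exceeds the second entry in (1.3), because $\mu_j\le\kappa$. If $\lambda_j<2$, then $\lambda_j$ is not an integer. In polar coordinates at $x^{(j)}$, take $p=\chi(r_j/R)\,r_j^{\lambda_j}\cos(\lambda_j\varphi_j)$ with a small fixed $R$. Its normal derivative vanishes, and $f=-\Delta p+p$ is bounded. For a boundary edge $G$ at $x^{(j)}$, scaling shows that the numerator in (7.1) is of order $|G|^{\lambda_j+1/t}$. Since $|G|\sim h^{1/\mu_j}$, assertion (ii) follows. □

By Theorem 7.1(i), the orders in $N$ in Corollary 3.5(ii) and (iv) are optimal in the worst case among all triangulations, including anisotropic ones. The only exception is $(k,\sigma)=(2,0)$, where a logarithmic gap remains.

By Theorem 7.1(ii), the conditions of Definition 3.2 are necessary for an estimate that is uniform in the data. Only the cases of equality in the strict inequalities are left undecided. In particular, for $\kappa=1$ and $\sigma=0$, neither a stronger corner grading nor a higher polynomial degree gives a uniform order above $3/2$. Refinement along the sides is thus indispensable for second order with square integrable data.

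Finally, (1.3) agrees with the computations in [2, Section 7], which concern a closely related problem with bounded $y_d$, a corner of angle $3\pi/2$ and $\kappa=1$. For $\mu_j=1$, $0.7777$ and $0.6666$, the quotient $(\lambda_j+1/2)/\mu_j$ is approximately $1.17$, $1.50$ and $1.75$. The orders reported there on the finest meshes are $1.15$, $1.48$ and $1.71$.
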